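# Sample-Size Exponents for Policy Evaluation Across Experiments That Share a Many-Valued Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage policy can be evaluated by combining $m$ experiments, each revealing one stage in a different population. The convergence guarantee of Jung and Bellot for this task assumes consistent nuisance estimates, which are unavailable when a baseline covariate has far more values than there are records. We determine how much smaller the experiments can be.

We assume that intermediate outcomes are binary, that the target covariate distribution on $d$ values is known, and that source sampling probabilities are known up to a factor $\kappa$. Experiment $i$ has size $d^{1-\beta_i}$, and $d\to\infty$ with $m$ fixed. For every nonconstant binary endpoint $f$ and full history dependence, the minimax error is asymptotically between $\frac12-\frac{2}{\Gamma+2}$ and $2e^{-1/(800\Gamma)}$. Here $\Gamma=\sqrt\kappa\,\Lambda_f(\boldsymbol\beta)$, and $\Lambda_f$ is given by an explicit recursion. It equals $\|\boldsymbol\beta\|_1$ for the last-stage outcome and is within a factor $\sqrt2$ of $\|\boldsymbol\beta\|_2$ for survival. For other diagrams, with equal sizes, a deterministic policy and a nonconstant binary endpoint, the sample-size exponent at fixed accuracy is $1-1/\Theta(\sqrt\kappa\,D)$, where $D$ is the approximate degree of the adjustment formula.

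## 1 Introduction

Evidence about a sequence of treatments often comes from separate studies that each examined one step. No participant appears in two studies, so the records can be connected only through the covariates they share. When those covariates are finely resolved, most strata are absent from any given study.

Jung and Bellot [1] gave a graphical criterion for combining such studies, together with a double machine learning (DML) estimator. Their asymptotic guarantee [1, Thm. 6] assumes $L_2$-consistent regressions. With $d$ equally likely, unstructured strata and $o(d)$ records, almost every stratum is unobserved, and no learner satisfies this assumption uniformly.

The policy effect is a single number, however, and may remain estimable. The information about it lies in *collisions*: the rare strata that receive several records. We ask which collisions are needed. We make three contributions:

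1. **Sec. 2:** We reduce the minimax error to a polynomial approximation problem (Thm. 1). This step adapts standard moment-matching arguments.

2. **Sec. 3:** For the fully history-dependent formula of [1], we prove a lower bound (Thm. 2) and a learning guarantee (Thm. 3) in terms of one explicit index. They cover every nonconstant binary endpoint and unequal sample sizes, and their constants are absolute.

3. **Sec. 4:** For any choice of parent sets and equal sample sizes, we show that an unknown domain shift of size $\kappa$ multiplies the required collision order by about $\sqrt\kappa$ (Thm. 4).

The results concern the model of Def. 1, with a fixed number of stages and $d\to\infty$. Appendix A discusses earlier work, including the tools we borrow from query complexity.

### 1.1 Preliminaries

We write $\mathbf W^{(i)}=(W_1,\dots,W_i)$, use $\circ$ for the coordinatewise product, and put $|\mathbf j|=\sum_i j_i$. The *approximate degree* $\deg_\epsilon F$ is the least degree of a real polynomial within $\epsilon$ of $F$ at every point of $\{\pm1\}^N$. That polynomial can be taken multilinear. If $F$ is multilinear too, the same error bound holds on $[-1,1]^N$.

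We use three classical inequalities of Chebyshev and Bernstein [2, 3].

- **(F1)** A real polynomial of degree at most $k$, bounded by $M$ on an interval of length $L$, is bounded by $M\exp(2k\sqrt{\Delta/L})$ at real points within distance $\Delta$ of that interval.
- **(F2)** A complex polynomial of degree at most $k$, bounded by $M$ on $[-1,1]$, is bounded by $M(1+2|z|)^k$ at $z\in\mathbb C$.
- **(F3)** A finite sum $\phi(t)=\sum_j c_je^{\mathrm i\omega_jt}$ with $\omega_j\in[-\omega,\omega]$ satisfies $|\phi'(0)|\le\omega\sup_{t\in\mathbb R}|\phi(t)|$.

## 2 Policy Evaluation with Sparsely Sampled Strata

The variables are ordered as $C,X_1,W_1,\dots,X_m,W_m$. The covariate $C$ takes $d$ values, each treatment $X_i$ takes finitely many, and $W_i\in\{\pm1\}$. The endpoint is $Y=f(\mathbf W)$ for a known $f$ with values in $[0,1]$.

The parents of $W_i$ are $C$ and a set $\mathbf{PA}_i\subseteq\mathbf X^{(i)}\cup\mathbf W^{(i-1)}$, and there is no hidden confounding. We call the diagram *saturated* if equality holds for every $i$. Source $i$ shares the mechanism of $W_i$ with the target and need share no other.

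A *cell* is a pair $v=(i,\mathbf{pa}_i)$. Let $\mathcal V_i$ be the set of stage-$i$ cells, let $\mathcal V=\bigcup_i\mathcal V_i$, and put $\theta_v(c)=\mathbb E[W_i\mid c,\mathbf{pa}_i]$. For a target policy $\pi_0$, the adjustment formula of [1, Thm. 4] takes the form

$$
\psi=\sum_cP^0(c)F(\theta(c)),\qquad
F(\theta)=\sum_{\mathbf x,\mathbf w}f(\mathbf w)\prod_{i=1}^m\pi_0(x_i\mid\mathbf x^{(i-1)},\mathbf w^{(i-1)})\frac{1+w_i\theta_{(i,\mathbf{pa}_i)}}2. \tag{1}
$$

The function $F$ is multilinear with values in $[0,1]$. Remark 1 treats policies that also depend on $C$.

**Definition 1 (Bounded domain shift).** *Experiment $i$ approaches $n_i$ individuals, and all individuals are independent. Each yields the record $(c,v,w)$, for $v\in\mathcal V_i$, with probability*

$$
P^0(c)\,g_v\,s_v(c)\,\frac{1+w\theta_v(c)}2,
$$

*and otherwise yields a blank. Here $g$ is a known positive probability vector on each $\mathcal V_i$. The unknown vectors $s(c)$ lie in a known compact set $\Sigma\subseteq[1/\kappa,1]^{\mathcal V}$. We require $\Sigma$ to contain every vector of this box that is constant on each $\mathcal V_i$.*

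With the smallest $\Sigma$, each experiment has an unknown participation probability in $[1/\kappa,1]$ that depends on $C$. With the largest, the source laws of the histories are also known only up to a factor $\kappa$. Recording further variables with a fixed, known law given the record would add no information.

The task is the following.

- **Input**: The $m$ datasets, the diagram, $P^0(C)$, $g$ and $\Sigma$.
- **Query**: Estimate $\psi$. The benchmark is
$$R=\sup_{P^0}\ \inf_{\hat\psi}\ \sup_{s(\cdot),\theta(\cdot)}\mathbb E|\hat\psi-\psi|.$$

Record probabilities are linear in $s$ and $u:=s\circ\theta$, so polynomials in $(s,u)$ can be estimated without bias.

**Definition 2 (Approximation error).** *A monomial in $(s,u)$ has multidegree $\mathbf j\in\mathbb N^m$ if its total degree in the stage-$i$ variables is $j_i$. For a nonempty, finite, downward-closed $\mathcal J\subset\mathbb N^m$, let*

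$$
\mathcal E(\mathcal J)=\min_p\ \max_{s\in\Sigma,\ \theta\in[-1,1]^{\mathcal V}}|p(s,s\circ\theta)-F(\theta)|,
$$

*where $p$ ranges over real polynomials whose monomials have multidegrees in $\mathcal J$.*

**Definition 3 (Collision estimator).** *Fix a polynomial $p$ and $\delta>0$.*

1. ***Counting:*** *Draw independent $M_i\sim\mathrm{Poisson}(n_i/2)$. If some $M_i>n_i$, output $0$. Otherwise let $N_{c,v,w}$ count the records $(c,v,w)$ among the first $M_i$ individuals of experiment $i$.*
2. ***Stratum estimates:*** *Write $p$ in the variables $z_{v,w}=(s_v+wu_v)/2$. Obtain $\hat p_c$ by replacing each power $z_{v,w}^a$ with $(N_{c,v,w})_a/(n_iP^0(c)g_v/2)^a$, where $(N)_a$ is the falling factorial.*
3. ***Evaluation:*** *Output $\sum_{c:\,P^0(c)\ge\delta/d}P^0(c)\hat p_c$, clipped to $[0,1]$.*

**Theorem 1 (Collisions determine the error).** *Let $\rho_{\mathbf j}=d\prod_i(n_i/d)^{j_i}$, and let $\partial\mathcal J$ be the set of minimal elements of $\mathbb N^m\setminus\mathcal J$. For every $\delta>0$ there is a constant $A$, independent of $d$ and the $n_i$, such that*

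$$
\mathcal E(\mathcal J)\Big(1-\sum_{\mathbf j\in\partial\mathcal J}\rho_{\mathbf j}\Big)-\frac1{2\sqrt d}
\ \le\ R\ \le\
\mathcal E(\mathcal J)+\delta+A\Big(\sum_{\mathbf 0\ne\mathbf j\in\mathcal J}\rho_{\mathbf j}^{-1}\Big)^{1/2}+\sum_i\frac2{n_i}. \tag{2}
$$

*In particular, if $n_i=\lceil d^{1-\beta_i}\rceil$ with $\boldsymbol\beta\in(0,1)^m$, then*

$$
\mathcal E(\{\mathbf j:\boldsymbol\beta\cdot\mathbf j\le1\})\le\liminf_{d\to\infty}R\le\limsup_{d\to\infty}R\le\mathcal E(\{\mathbf j:\boldsymbol\beta\cdot\mathbf j<1\}). \tag{3}
$$

The two ends of (3) coincide unless $\boldsymbol\beta\cdot\mathbf j=1$ for some $\mathbf j$.

**Example 1 (Two experiments).** Let $m=2$ and $\kappa=1$, with one cell per stage, and let $Y$ indicate that both stages succeed. Then $F=(1+\theta_1)(1+\theta_2)/4$. The best approximation without mixed monomials has error $1/4$. Hence $R\to1/4$ if $\beta_1+\beta_2>1$, and $R\to0$ if $\beta_1+\beta_2<1$. ∎

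## 3 Combining experiments under full history dependence

Example 1 suggests that some stratum must appear in all $m$ experiments. With many stages this can be far from necessary.

**Example 2 (Choosing an endpoint).** A health agency combines $m$ trials of successive treatment steps, where $W_i=-1$ denotes a failure at step $i$. It could evaluate a policy by the outcome of the last step, by survival without any failure, or by the occurrence of two consecutive failures. All three effects are identified from the same data. The next index shows that they need different sample sizes. ∎

In this section $f$ is $\{0,1\}$-valued and nonconstant, and $n_i=\lceil d^{1-\beta_i}\rceil$ with $\boldsymbol\beta\in(0,1)^m$.

**Definition 4 (Endpoint index).** *A prefix $h$ of $(w_1,\dots,w_m)$ is* closed *if it determines $f$, and* open *otherwise. Put $\Lambda_h=0$ for closed $h$. For open $h$ of length $i-1$, with one-step extensions $h+$ and $h-$, let $\Lambda_h$ be the larger root of*

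$$
(\Lambda_h-\Lambda_{h+})(\Lambda_h-\Lambda_{h-})=\beta_i^2. \tag{4}
$$

*Let $\Lambda_f(\boldsymbol\beta)$ be the value at the empty prefix, and put $\Gamma=\sqrt\kappa\,\Lambda_f(\boldsymbol\beta)$.*

With unit weights, (4) is the decision-tree recursion of Cornelissen, Mande and Patro [4].

### 3.1 Lower bound

**Theorem 2 (Limit for all estimators).** *In the saturated diagram, for every target policy,*

$$
\liminf_{d\to\infty}R\ \ge\ \frac12-\frac2{\Gamma+2}.
$$

The constant guess $1/2$ has error at most $1/2$. For large $\Gamma$, the experiments are therefore almost worthless in the worst case.

### 3.2 Estimation

**Theorem 3 (Learning guarantee).** *For any parent sets and every target policy,*

$$
\limsup_{d\to\infty}R\ \le\ 2\exp\Big(-\frac1{800\,\Gamma}\Big).
$$

Thus error $\epsilon\in(0,1/2)$ is attainable in the saturated diagram when $\Gamma\le c_\epsilon$, and unattainable when $\Gamma\ge C_\epsilon$. Neither constant depends on $m$, $\kappa$, the endpoint or the policy.

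**Proposition 1 (Common endpoints).** *The index has the following values.*

| Endpoint | Exponents | $\Lambda_f(\boldsymbol\beta)$ |
|---|---|---|
| Last-stage outcome | arbitrary | $\lVert\boldsymbol\beta\rVert_1$ |
| No failure (survival) | arbitrary | between $\lVert\boldsymbol\beta\rVert_2$ and $\sqrt2\lVert\boldsymbol\beta\rVert_2$ |
| At least $r$ failures, $1\le r\le m$ | $\beta_i=\beta$ | between $\beta\sqrt{r(m+1-r)}$ and twice that |
| Two consecutive failures, $m\ge2$ | $\beta_i=\beta$ | between $\beta\lfloor m/2\rfloor$ and $\beta m$ |

At fixed accuracy and equal sizes, the last-stage outcome considered in [1] needs $d^{1-1/\Theta(m\sqrt\kappa)}$ individuals per experiment. Survival needs $d^{1-1/\Theta(\sqrt{m\kappa})}$. For large $m$, survival can therefore be estimated at sizes where, under uniform $P^0$, with high probability no stratum appears in every experiment.

**Remark 1 (Two extensions).** Thms. 2 and 3 also hold for policies that depend on $C$. Moreover, suppose $P^0$ is available only through $\lceil d^{1-\beta_0}\rceil$ draws, with $\beta_0\in(0,1)$, and satisfies $1/\gamma\le dP^0(c)\le\gamma$ for a known constant $\gamma$. Then Thm. 2 is unchanged, and Thm. 3 holds with $\gamma\Gamma/(1-\beta_0)$ in place of $\Gamma$. Appendix B.5 has the proofs.

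## 4 Combining experiments under a general diagram

We now allow any parent sets and any $f$, and take $n_1=\dots=n_m=n$. Let $n^*(\epsilon)$ be the least $n\ge1$ with $R\le\epsilon$. Put

$$\mathcal E_k=\mathcal E(\{\mathbf j:|\mathbf j|\le k\}),\qquad k(\epsilon)=\min\{k:\mathcal E_k\le\epsilon\}.$$

For $\kappa=1$ we have $k(\epsilon)=\deg_\epsilon F$. The next theorem shows that domain shift has the same multiplicative price for every adjustment formula.

**Theorem 4 (Price of unknown domain shift).**

1. *If $\epsilon\in(0,\mathcal E_0)$ is not one of the numbers $\mathcal E_k$, then $n^*(\epsilon)=\Theta(d^{1-1/k(\epsilon)})$ as $d\to\infty$, with all else fixed.*

2. *For all $\epsilon,\delta\in(0,1/2]$,*
$$
k(\epsilon+\delta)\le2\sqrt\kappa\Big(7\deg_\epsilon F+\log_2\frac2\delta\Big),\qquad
k(\epsilon)\ge\frac{\sqrt\kappa}{15}\Big(\deg_{\epsilon+\delta}F-\log_2\frac2\delta\Big). \tag{5}
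$$

3. *If the policy is deterministic and $f$ is $\{0,1\}$-valued and nonconstant, then $k(\epsilon)=\Theta(\sqrt\kappa\,\deg_{1/3}F)$ for each $\epsilon\in(0,1/2)$, with constants depending only on $\epsilon$.*

**Example 3 (The policy can change the exponent).** Let $\kappa=1$, $X_i\in\{\pm1\}$ and $\mathbf{PA}_i=\{X_i\}$. For a fixed treatment sequence, $k(\epsilon)=\deg_\epsilon f$. The last-stage outcome then needs $O(1)$ samples.

Now use the policy $X_1=1$, $X_i=W_{i-1}$. Substituting $\theta_{(i,x)}=\sigma_ix$ turns $F$ into $(1+\prod_i\sigma_i)/2$, so $\mathcal E_{m-1}=1/2$, while $\mathcal E_m=0$. The same outcome now needs $\Theta(d^{1-1/m})$ samples for every $\epsilon\in(0,1/2)$. ∎

## 5 Conclusion

Under bounded domain shift, a policy can be evaluated from experiments polynomially smaller than those needed to learn its regressions. In the saturated diagram, one index locates the possible savings up to constant factors in $\boldsymbol\beta$.

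The results are worst-case statements for fixed $m$, and the numerical constants are not optimized. The upper bounds use two-sided control of the source sampling probabilities, and a known or nearly uniform $P^0$. We make no claim about performance at moderate $d$.

# Supplement

## A Related Work

Semiparametric theory for fused datasets is developed in [5], and lower bounds in terms of black-box nuisance errors are given in [6]. The tabular analysis of [7] assumes that every cell is visited many times. None of these determines the error when almost all strata are unseen.

The closest statistical results concern one stage. For a treatment effect with $d$ strata of unrestricted masses, Zeng et al. [8] proved a lower bound of order $n^{-1/2}+d/(n\log n)$, and Tan and Syrgkanis [9] report a matching estimator. Zeng et al. also show that $n\gg\sqrt d$ suffices for homogeneous effects. Ma et al. [10] use Chebyshev polynomials for bandit policy evaluation. To our knowledge, the joint dependence of the exponent on the endpoint, the separate sample sizes and the shift has not been determined before.

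Thm. 1 follows the collision and moment-matching methods of [11, 12]. For $\kappa=1$ it is closely related to bounded indistinguishability [13] and lossy population recovery [14]. The square roots in Prop. 1 agree with the known approximate degrees of AND and of threshold functions [15, 16].

Thm. 2 builds on the spectral-sensitivity bound of [17]. We add a curve of parameters along which the shift varies, which gains the factor $\sqrt\kappa$, and a comparison with recursion (4). Thm. 3 uses the edge weights of [4] and the catalyst iteration of [18], adding random delays to remove the unknown shift. The first inequality in (5) follows the idea of Sherstov's robust polynomials [19]. The second is similar in spirit to symmetrization arguments for AND–OR trees [20], but holds for every $F$. We prove the versions we need.

## B Proofs

### B.1 Proof for Theorem 1

**Upper bound.** Apply Def. 3 with a minimizer $p$ from Def. 2. By Chebyshev's inequality, $\Pr(M_i>n_i)\le2/n_i$. At an additive cost of $\sum_i2/n_i$, we may therefore assume that $M_i$ individuals are always available. The counts are then independent Poisson variables with means $(n_iP^0(c)g_v/2)\,z_{v,w}(c)$.

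For $N\sim\mathrm{Poisson}(\mu)$,

$$
\mathbb E(N)_a=\mu^a,\qquad\mathbb E(N)_a^2=\sum_{r=0}^a\binom ar^2r!\,\mu^{2a-r}.
$$

So $\hat p_c$ is unbiased for $p(s(c),u(c))$. The omitted strata have total mass at most $\delta$. Hence the bias before clipping is at most $\mathcal E(\mathcal J)+\delta$.

The change of variables to $z$ preserves multidegrees, and $z_{v,w}\in[0,1]$. Since $\mathcal J$ is downward closed, the second identity gives

$$
\mathrm{Var}(\hat p_c)\le A'\sum_{\mathbf 0\ne\mathbf j\in\mathcal J}\prod_i(n_iP^0(c))^{-j_i},
$$

with $A'$ depending only on $p$ and $g$. For a retained stratum and $\mathbf j\ne\mathbf 0$,

$$
P^0(c)^2\prod_i(n_iP^0(c))^{-j_i}\le P^0(c)\,\delta^{1-|\mathbf j|}\rho_{\mathbf j}^{-1}.
$$

Summing over the independent strata proves the upper bound in (2). Clipping cannot increase the error.

**Lower bound.** Assume $\mathcal E(\mathcal J)>0$. The Hahn–Banach and Riesz theorems give a signed measure of norm one on $\Sigma\times[-1,1]^{\mathcal V}$ that annihilates the polynomials of Def. 2 and integrates $F$ to $\mathcal E(\mathcal J)$. It annihilates constants, so it equals $(\nu_+-\nu_-)/2$ for probability measures $\nu_\pm$. Their means $\psi_\pm=\int F\,d\nu_\pm$ differ by $2\mathcal E(\mathcal J)$.

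Let $P^0$ be uniform. Draw the pairs $(s(c),\theta(c))$ independently, either all from $\nu_+$ or all from $\nu_-$. Then $\mathbb E_\pm|\psi-\psi_\pm|\le1/(2\sqrt d)$.

Reveal the stratum of every individual, including those who yield blanks. These labels are uniform and independent of the parameters. The probability that some stratum has a count vector outside $\mathcal J$ is at most

$$
\sum_{\mathbf j\in\partial\mathcal J}d\prod_i\binom{n_i}{j_i}d^{-j_i}\le\sum_{\mathbf j\in\partial\mathcal J}\rho_{\mathbf j}=:\tau.
$$

Given the labels, the strata are independent. In a stratum with count vector $\mathbf j\in\mathcal J$, the probability of any list of observations is a product containing $j_i$ affine functions of the stage-$i$ variables, for each $i$. It has the same integral under $\nu_+$ and $\nu_-$. The two laws of the data are thus within $\tau$ in total variation, and every estimator satisfies

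$$
\tfrac12\big(\mathbb E_+|\hat\psi-\psi_+|+\mathbb E_-|\hat\psi-\psi_-|\big)\ge\mathcal E(\mathcal J)(1-\tau).
$$

The triangle inequality completes (2). Finally, (3) follows from $\rho_{\mathbf j}=\Theta(d^{1-\boldsymbol\beta\cdot\mathbf j})$ by letting $d\to\infty$ and then $\delta\to0$. ∎

### B.2 Proof for Theorem 2

The *cost* of a polynomial is the largest value of $\boldsymbol\beta\cdot\mathbf j$ over its multidegrees. Let $\mathcal O$ be the set of open prefixes, and write $\beta(h)=\beta_i$ when $h$ has length $i-1$.

A sign vector $\sigma\in\{\pm1\}^{\mathcal O}$ defines a path that starts at the empty prefix and moves from $h$ to $h\sigma_h$. The path stops at a closed prefix $\mathrm{end}(\sigma)$. Let $G(\sigma)$ be the value of $f$ there.

Define the symmetric matrix $S$ by $S(\sigma,\sigma')=\beta(h)$ if $\sigma,\sigma'$ differ only in coordinate $h$ and $G(\sigma)\ne G(\sigma')$. Its other entries are zero. The matrix is nonnegative and bipartite. Its largest eigenvalue $\lambda$ therefore equals $\langle a^1,Sa^0\rangle$ for some nonnegative unit vectors $a^y$ supported on $G^{-1}(y)$.

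**Lemma 1 (Sensitivity of the endpoint).** $\lambda\ge\Lambda_f(\boldsymbol\beta)/2$.

*Proof.* Define $G_h,S_h,\lambda_h,a_h^y$ in the same way for the subtree rooted at $h$. For closed $h$, the domain is one point, $\lambda_h=0$, and only one of the vectors $a_h^y$ exists. We show $2\lambda_h\ge\Lambda_h$ by induction from the closed prefixes.

Let $h$ be open. Choose $y$ such that $G_{h+}$ takes the value $y$ and $G_{h-}$ takes the value $\bar y=1-y$. Consider the orthonormal vectors

$$
\mathbf 1_+\otimes a_{h+}^{\bar y}\otimes a_{h-}^{\bar y},\quad
\mathbf 1_+\otimes a_{h+}^{y}\otimes a_{h-}^{\bar y},\quad
\mathbf 1_-\otimes a_{h+}^{y}\otimes a_{h-}^{\bar y},\quad
\mathbf 1_-\otimes a_{h+}^{y}\otimes a_{h-}^{y},
$$

where the first factor indicates the value of $\sigma_h$. Omit the first vector if $h+$ is closed and the last if $h-$ is closed.

The entries of $S_h$ between consecutive vectors are $\lambda_{h+}$, $\beta(h)$ and $\lambda_{h-}$, and its other entries are nonnegative. Hence $\lambda_h\ge\mu$, the largest eigenvalue of the path with these three edge weights. We have $\mu\ge\max(\lambda_{h+},\beta(h),\lambda_{h-})$, and the characteristic equation is

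$$
(\mu^2-\lambda_{h+}^2)(\mu^2-\lambda_{h-}^2)=\beta(h)^2\mu^2.
$$

Since $\mu+\lambda_{h\pm}\le2\mu$, it follows that

$$(2\mu-2\lambda_{h+})(2\mu-2\lambda_{h-})\ge\beta(h)^2.$$

The larger root of (4) is increasing in $\Lambda_{h+}$ and $\Lambda_{h-}$. The induction hypothesis now gives $2\mu\ge\Lambda_h$. □

Let $p$ have cost at most $1$ and error $\varepsilon<1/2$. By (3), it suffices to show that $\varepsilon\ge\frac12-\frac2{\Gamma+2}$.

Restrict to $s_v=s_i$ for $v\in\mathcal V_i$. In the saturated diagram each cell $v$ determines an outcome prefix $h$. Set $\theta_v=\sigma_h$ if $h$ is open, and $\theta_v=1$ otherwise. Then $F(\theta)=G(\sigma)$, whatever the policy. Thus $p-\frac12$ becomes a polynomial $q$ of cost at most $1$ in the variables $s_i$ and $u_h=s_i\sigma_h$. It is within $\varepsilon$ of $G(\sigma)-\frac12$ whenever all $s_i\in[1/\kappa,1]$.

Define smooth real functions $s_i(t)$ and $\varphi_i(t)$, with $\varphi_i(0)=0$, by

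$$
\sqrt{\kappa s_i(t)}\;e^{\mathrm i\varphi_i(t)}=\cos\beta_it+\mathrm i\sqrt\kappa\,\sin\beta_it.
$$

Then $s_i(t)\in[1/\kappa,1]$, $s_i'(0)=0$ and $\varphi_i'(0)=\sqrt\kappa\,\beta_i$.

On functions of $\sigma$, let $Z_h$ be multiplication by $\sigma_h$, and let $B_h$ flip coordinate $h$. Write $i=i(h)$ for the stage of $h$, and define the unitary matrix

$$V(t)=\exp\Big(\mathrm i\sum_h\varphi_{i(h)}(t)B_h\Big).$$

Since $B_h^2=I$ and $B_hZ_h=-Z_hB_h$, while operators on different coordinates commute,

$$
U_h(t):=s_i(t)V(t)^*Z_hV(t)=\kappa^{-1}Z_h\big(\cos(\beta_it)I+\mathrm i\sqrt\kappa\,\sin(\beta_it)B_h\big)^2.
$$

So $s_i(t)$ and the entries of $U_h(t)$ contain only the frequencies $0$ and $\pm2\beta_i$. The matrices $U_h(t)$ commute, and

$$
q(s(t),U(t))=V(t)^*M(t)V(t),
$$

where $M(t)$ is diagonal with entries $q\big(s(t),(s_{i(h)}(t)\sigma_h)_h\big)$. In particular $\|M(t)\|\le\frac12+\varepsilon$ and $M'(0)=0$.

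The function $\phi(t)=\langle a^1,q(s(t),U(t))a^0\rangle$ is bounded by $\frac12+\varepsilon$. Its frequencies lie in $[-2,2]$, because $q$ has cost at most $1$. By (F3), $|\phi'(0)|\le1+2\varepsilon$.

On the other hand, put $B=\sum_h\beta(h)B_h$ and $M=M(0)$. Then $V'(0)=\mathrm i\sqrt\kappa B$, and $B$ agrees with $S$ between $G^{-1}(1)$ and $G^{-1}(0)$. Therefore

$$
\begin{aligned}
|\phi'(0)|&=\sqrt\kappa\,\big|\langle a^1,(MB-BM)a^0\rangle\big|\\
&=\sqrt\kappa\sum_{\sigma,\sigma'}a^1(\sigma)S(\sigma,\sigma')a^0(\sigma')\,(M_{\sigma\sigma}-M_{\sigma'\sigma'})\ \ge\ \sqrt\kappa\,(1-2\varepsilon)\lambda.
\end{aligned}
$$

Lemma 1 gives $(1-2\varepsilon)\Gamma\le2(1+2\varepsilon)$, which rearranges to the claim. ∎

### B.3 Proof for Theorem 3

**Lemma 2 (Partial removal of the shift).** *There is a polynomial $\chi$ of degree $\ell\in[1,2\sqrt\kappa]$ with $\chi(0)=1$ and $0\le\chi\le1/4$ on $[1/\kappa,1]$. Writing $\chi_v=\chi(s_v)$, the quantity $(1-\chi_v)\theta_v$ is a polynomial of degree at most $\ell$ in $(s_v,u_v)$.*

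*Proof.* Let $L=\lceil2\sqrt\kappa\rceil$ and define $\chi(\sin^2x)=\sin^2(Lx)/(L^2\sin^2x)$. This is a polynomial of degree $L-1$, with $\chi(0)=1$ and $0\le\chi(s)\le1/(L^2s)$ on $(0,1]$. Finally, $(1-\chi_v)\theta_v=u_v(1-\chi(s_v))/s_v$. □

By (3), we need a polynomial of cost below $1$ with the stated error. The construction works for any positive weights $\boldsymbol\beta$.

**Reductions.** Drawing an action for each history in advance writes $F$ as a convex combination of the formulas of deterministic policies. We may therefore assume that $\pi_0$ is deterministic.

It also suffices to treat $\theta\in\{\pm1\}^{\mathcal V}$. Repeatedly replacing $u_v^2$ by $s_v^2$ does not change the values at these points or increase the cost. It makes the error multilinear in $\theta$ for fixed $s$, so the error is largest at a vertex.

Each open prefix $h$ now selects a cell $v(h)$, and $F(\theta)=G(\sigma)$ with $\sigma_h=\theta_{v(h)}$. Write $\chi_h=\chi_{v(h)}$.

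**An isometry.** Define $b^\sigma\in\mathbb R^{\mathcal O}$ by

$$
b^\sigma_h=\sqrt{\frac{\Lambda_h-\Lambda_{h\sigma_h}}{2\beta(h)}}
$$

for $h$ on the path of $\sigma$, and $b_h^\sigma=0$ otherwise. Telescoping gives $\sum_h\beta(h)(b_h^\sigma)^2=\Lambda_f(\boldsymbol\beta)/2$.

Two distinct paths share exactly one prefix at which their signs differ. At that prefix, (4) gives $b_h^\sigma b_h^{\sigma'}=1/2$. Consequently,

$$
1+\langle\sigma\circ b^\sigma,\sigma'\circ b^{\sigma'}\rangle=\mathbb 1\{\mathrm{end}(\sigma)=\mathrm{end}(\sigma')\}+\langle b^\sigma,b^{\sigma'}\rangle.
$$

Let $\mathcal L$ be the set of path ends. The displayed equality of Gram matrices gives a linear isometry $Q:\mathbb R\oplus\mathbb R^{\mathcal O}\to\mathbb R^{\mathcal L}\oplus\mathbb R^{\mathcal O}$ such that

$$
Q(1,\sigma\circ b^\sigma)=(\mathbf e_{\mathrm{end}(\sigma)},b^\sigma)\quad\text{for all }\sigma. \tag{6}
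$$

**An iteration with delays.** Put $r(t)=0$ for $t<0$. For real $t\ge0$, define

$$
(y(t),r(t))=Q\Big(1,\ \Big(\sum_{j\ge1}\sigma_h(1-\chi_h)\chi_h^{j-1}\,r_h\big(t-j\ell\beta(h)\big)\Big)_{h\in\mathcal O}\Big). \tag{7}
$$

All delays are bounded away from zero. So the recursion is well defined, and it is piecewise constant with finitely many pieces on bounded intervals. By Lemma 2, the coefficient with delay $j\ell\beta(h)$ is a polynomial of cost at most $j\ell\beta(h)$. By induction, every entry of $y(t)$ and $r(t)$ is a polynomial in $(s,u)$ of cost at most $t$.

The inner sum in (7) equals $\sigma_h\,\mathbb E\,r_h(t-\tau_h)$. Here $\tau_h$ is $\ell\beta(h)$ times a geometric variable of mean $1/(1-\chi_h)\le4/3$. Isometry and Jensen's inequality give

$$\|y(t)\|^2+\|r(t)\|^2\le1+\sum_h\mathbb E\,r_h(t-\tau_h)^2.$$

Integrating yields $\int_0^T\|y(t)\|^2dt\le T$ for every $T>0$.

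Next put $\xi(t)=r(t)-b^\sigma$, so that $\xi(t)=-b^\sigma$ for $t<0$. Subtracting (6) from (7) gives, in the same way,

$$
\|y(t)-\mathbf e_{\mathrm{end}(\sigma)}\|^2+\|\xi(t)\|^2\le\sum_h\mathbb E\,\xi_h(t-\tau_h)^2.
$$

For every $\tau\ge0$, we have $\int_0^T\xi_h(t-\tau)^2dt\le\tau(b_h^\sigma)^2+\int_0^T\xi_h(t)^2dt$. Hence

$$
\int_0^T\|y(t)-\mathbf e_{\mathrm{end}(\sigma)}\|^2dt\le\sum_h(b_h^\sigma)^2\,\mathbb E\tau_h\le\frac{4\ell}3\cdot\frac{\Lambda_f(\boldsymbol\beta)}2\le\frac43\Gamma. \tag{8}
$$

**The polynomial.** Take $T=100\Gamma$ and

$$
p_0=\frac1T\int_{[0,T)}\sum_{h\in\mathcal L}f(h)\,y_h(t)^2\,dt.
$$

This polynomial has cost below $2T$ and takes values in $[0,1]$. By (8), $p_0\le1/75$ when $G(\sigma)=0$, and $p_0\ge(1-75^{-1/2})^2>0.78$ when $G(\sigma)=1$.

Let $K=\lfloor1/(2T)\rfloor$. If $K=0$, the claimed bound exceeds $1$ and is trivial. Otherwise put

$$p=\sum_{j>0.4K}\binom Kjp_0^j(1-p_0)^{K-j}.$$

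Its cost is below $2TK\le1$. The value $p_0$ lies on the correct side of $0.4$, at distance at least $0.38$. By Hoeffding's inequality, the error of $p$ is at most

$$e^{-2(0.38)^2K}\le e^{-K/4}\le e^{1/4}e^{-1/(800\Gamma)}\le2e^{-1/(800\Gamma)}.\qquad∎$$

### B.4 Proof for Proposition 1

The larger root of (4) is at least each child value. It also lies between $\min(\Lambda_{h+},\Lambda_{h-})+\beta_i$ and $\max(\Lambda_{h+},\Lambda_{h-})+\beta_i$.

*Last-stage outcome.* Every prefix shorter than $m$ is open and has two equal child values. Stage $i$ therefore adds exactly $\beta_i$.

*Survival.* The open prefixes form a chain with values $x_i$ satisfying $x_i(x_i-x_{i+1})=\beta_i^2$ and $x_{m+1}=0$. Thus $x_i^2-x_{i+1}^2\in[\beta_i^2,2\beta_i^2]$. Sum over $i$.

*At least $r$ failures.* Label a prefix by the numbers $a$ of further failures and $b$ of further successes that would settle $f$. The root has label $(r,m+1-r)$, and the path stops when $ab=0$. For $a,b\ge1$,

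$$
\big(\sqrt{ab}-\sqrt{(a-1)b}\big)\big(\sqrt{ab}-\sqrt{a(b-1)}\big)=\frac{\sqrt{ab}}{(\sqrt a+\sqrt{a-1})(\sqrt b+\sqrt{b-1})}\in\Big[\frac14,1\Big].
$$

Monotonicity of (4) and induction give $\beta\sqrt{ab}\le\Lambda_h\le2\beta\sqrt{ab}$.

*Two consecutive failures.* Let $x_t$ be the index for $t$ stages. For $t\ge2$, a success at the second stage restarts the problem, so both children of the root have value at least $x_{t-2}$. Hence $x_t\ge x_{t-2}+\beta$. The upper bound holds because each stage adds at most $\beta$. ∎

### B.5 Proof for Remark 1

The lower-bound argument of B.1 applies on any compact set of pairs $(s,\theta)$. Apply it to the set used in B.2, on which $F$ does not depend on the policy. That argument uses a uniform, known $P^0$, so it gives the lower bound in both extensions.

If the policy depends on $C$, use in each stratum the polynomial for its own policy. These are convex combinations of finitely many polynomials, so the constant $A'$ in B.1 is uniform over strata.

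If $P^0$ is sampled, put $s'(c)=s(c)\,dP^0(c)/\gamma$. Its entries lie in $[1/(\gamma^2\kappa),1]$. Apply B.3 with shift $\gamma^2\kappa$ and weights $\boldsymbol\beta/(1-\beta_0)$. This gives a polynomial with the stated error whose $\boldsymbol\beta$-cost $\zeta$ is below $1-\beta_0$.

Form $\hat p_c$ as in Def. 3, with $\gamma/d$ in place of $P^0(c)$. Then $\mathbb E\hat p_c^2=O(d^\zeta)$. Poissonize the target sample in the same way. This gives independent unbiased estimates $\hat P^0(c)$ with second moments $O(d^{\beta_0-2})$. The bias of $\sum_c\hat P^0(c)\hat p_c$ is at most the approximation error, and its variance is $O(d^{\beta_0+\zeta-1})\to0$. ∎

### B.6 Proof for Theorem 4

#### B.6.1 Proof for Statement 1

Let $k=k(\epsilon)$, which is finite by Statement 2. Then $\mathcal E_k<\epsilon<\mathcal E_{k-1}$.

If $n\ge Kd^{1-1/k}$ with $K\ge1$, then $\rho_{\mathbf j}\ge K$ for $1\le|\mathbf j|\le k$. For small $\delta$ and large $K$, (2) gives $R\le\epsilon$.

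If $n\le ad^{1-1/k}$, then $\rho_{\mathbf j}\le a^k$ for $|\mathbf j|=k$. For small $a$ and large $d$, (2) with $\mathcal J=\{\mathbf j:|\mathbf j|\le k-1\}$ gives $R>\epsilon$. □

#### B.6.2 Proof for Statement 2

**First inequality.** Let $P$ have degree at most $j=\deg_\epsilon F$ and approximate $F-\frac12$ within $\epsilon$ on $[-1,1]^{\mathcal V}$. Then $|P|\le1$ there.

Suppose $\zeta=a+\mathrm ib$ with $a,b$ real and $\|\zeta\|_\infty\le3/2$. The polynomial $(x,y)\mapsto P((xa+yb)/3)$ is bounded by $1$ on $[-1,1]^2$. Applying (F2) in each variable at $(3,3\mathrm i)$ gives $|P(\zeta)|\le7^{2j}\le2^{6j}$.

With $\chi_v$ from Lemma 2, define

$$
\Psi(z)=P\Big(\Big(\frac{(1-\chi_v)\theta_v}{1-z\chi_v}\Big)_{v}\Big).
$$

This function is analytic for $|z|<4$, and $\Psi(1)=P(\theta)$. For $|z|\le2$ the arguments of $P$ have modulus at most $3/2$. By Cauchy's estimate, the coefficient of $z^r$ has modulus at most $2^{6j-r}$. That coefficient is a polynomial in $(s,u)$ of degree at most $\ell(j+r)$.

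Sum the coefficients with $r\le6j+\lceil\log_2(1/\delta)\rceil$. The result is within $\delta$ of $P(\theta)$ and has the claimed degree.

**Second inequality.** Let $p$ have degree at most $k=k(\epsilon)$ and error at most $\epsilon$. Put

$$q(y,u)=p(y\mathbf 1/\kappa,\,u/\kappa)-\tfrac12.$$

Then $q(1,\theta)$ approximates $F(\theta)-\frac12$ within $\epsilon$, and

$$
|q(y,u)|\le1\quad\text{whenever }1\le y\le\kappa\text{ and }\|u\|_\infty\le y. \tag{9}
$$

If $\kappa<2$ or $k=0$, the polynomial $q(1,\cdot)$ already proves the claim. Otherwise fix $\theta\in[-1,1]^{\mathcal V}$ and let $H(t)=q(1,t\theta)$. We bound $H$ on the real line in three ranges.

- For $|t|\le1$, (9) gives $|H(t)|\le1$.
- For $1\le|t|\le\kappa/2$, the polynomial $y\mapsto q(y,t\theta)$ is bounded by $1$ on $[|t|,\kappa]$. Applying (F1) at $y=1$ gives $|H(t)|\le\exp(2k\sqrt{2|t|/\kappa})\le e^{2k}$.
- For $|t|\ge\kappa/2$, applying (F1) to $H$ on $[-\kappa/2,\kappa/2]$ gives $|H(t)|\le\exp(2k+2k\sqrt{|t|/\kappa})$.

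Thus $|H(t)|\le\exp(\eta\sqrt{|t|})$ for all real $t$, where $\eta=5k/\sqrt\kappa$.

On the closed upper half-plane, the principal square root satisfies $\operatorname{Re}\sqrt{-2\mathrm iz}\ge\sqrt{|z|}$. So $H(z)\exp(-\eta\sqrt{-2\mathrm iz})$ is bounded by $1$ on the real line and tends to zero at infinity. The maximum principle gives $|H(z)|\le\exp(\eta\sqrt{2|z|})$. The same bound holds in the lower half-plane, since $H$ has real coefficients.

By Cauchy's estimate on $|z|=2$, the coefficient of $t^r$ in $H$ has modulus at most $e^{2\eta}2^{-r}$. This coefficient is the degree-$r$ homogeneous part of $q(1,\cdot)$, evaluated at $\theta$. Deleting all parts of degree above

$$
\Big\lceil\frac{2\eta}{\ln2}+\log_2\frac1\delta\Big\rceil\le\frac{15k}{\sqrt\kappa}+\log_2\frac2\delta
$$

therefore changes $q(1,\theta)$ by at most $\delta$, uniformly in $\theta$. This bounds $\deg_{\epsilon+\delta}F$ as required. □

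#### B.6.3 Proof for Statement 3

Here $F$ is Boolean and nonconstant on $\{\pm1\}^{\mathcal V}$. For each $\epsilon\in(0,1/2)$, the degree $\deg_\epsilon F$ is comparable to $\deg_{1/3}F\ge1$, with constants depending only on $\epsilon$. To see this, rescale an approximant into $[0,1]$ and compose it with a binomial tail polynomial, as in B.3. The upper bound then follows from (5).

For the lower bound, let $k$ and $q$ be as in B.6.2. Choose $\theta,\theta'$ with $F(\theta)=1$ and $F(\theta')=0$. The polynomial

$$y\mapsto q(y,y\theta)-q(y,y\theta')-1$$

equals $-1$ at zero and is bounded by $2\epsilon$ on $[1,\kappa]$. By (F1), $k\ge\frac12\sqrt{\kappa-1}\,\ln\frac1{2\epsilon}$. Also $k\ge1$. Hence $k/\sqrt\kappa$ is bounded below by a positive constant depending only on $\epsilon$.

Taking $\delta=(1-2\epsilon)/4$ in (5) now gives

$$\deg_{\epsilon+\delta}F\le\frac{15k}{\sqrt\kappa}+\log_2\frac2\delta=O_\epsilon\Big(\frac k{\sqrt\kappa}\Big),$$

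and $\epsilon+\delta<1/2$. This is the required lower bound on $k$. ∎
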